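# Sharp bounds on the effect of linearly dependent patterns on the speed of an iterative neural network learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of cycles in which the algorithm of Diederich and Opper halves its error, in operator norm, on a list of $p$ binary patterns of rank $q\geq16$. We compare it with the number needed on a maximal linearly independent sublist, presented in the original order. One dependent pattern can make learning faster than on the best such sublist by a factor of order $q$, and no more. With two or more dependent patterns the largest factor jumps to order $pq^2$. Dependent patterns can also slow learning down, by a factor of order at most $pq$, and this order is attained whenever $q<p\leq2^{q/2}$. The examples need at most $4p^2$ neurons.

The pseudoinverse rule [12] stores patterns in a neural network by taking the coupling matrix to be the orthogonal projection onto their span. Diederich and Opper [7] gave a local algorithm which approaches this matrix by presenting the patterns in a fixed cycle. Berryman *et al* [3] proved, with the help of a theorem of Keller [9], that the algorithm tolerates linear dependence: it has the same limit on any list of patterns as on a maximal independent sublist. They also reported that, in their experiments, learning was faster when the dependent patterns were kept than when they were filtered out.

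Much has since been learned about the speed of the algorithm, which is the cyclic Kaczmarz method applied to each row of the coupling matrix. Its rate on a single list was estimated by Oswald [10] and by Oswald and Zhou [11], and Yu and Diakonikolas [14] have recently sharpened these estimates. Sun and Ye [13] showed that strong correlations can make a cyclic order slower than a random one by a factor quadratic in the dimension. There is also a theory of choosing well conditioned subsets of vectors [2]. Combined, these results show that a list of $p$ patterns of rank $q<p$ has a maximal independent sublist which is slower by a factor of at most $O((p-q)q^3)$. We know of no earlier sharp comparison in either direction.

How much time can dependent patterns save, and can they cost time? The answer matters to anyone deciding whether to filter a training set, since by [3] the final couplings give no ground for the decision. It cannot be read off from the spectrum of the correlation matrix, because the speed also depends on the order of presentation.

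We will determine the largest possible saving over the best order-preserving filter, up to an absolute constant, for all $p>q\geq16$. It is of order $q$ for one dependent pattern but of order $q^3$ for two. We will also determine the largest possible cost when $p\leq2^{q/2}$. In particular, a single dependent pattern can slow learning by a factor of order $q^2$, so the observation in [3] does not extend to all training sets.

A *list* is a sequence of patterns $\boldsymbol\xi^1,\ldots,\boldsymbol\xi^p\in\{+1,-1\}^N$, with repetitions allowed. Let $V$ be their span, $q$ its dimension and $\Pi$ the orthogonal projection onto it. The couplings start at zero, and presenting pattern $\mu$ changes them by

$$\delta J_{ij}=N^{-1}\Big(\xi_i^\mu-\sum_kJ_{ik}\xi_k^\mu\Big)\xi_j^\mu. \tag{1}$$

Let $J(l)$ be the coupling matrix after $l$ cycles through the list. The *learning time* is

$$t=\min\{l:\ \|J(l)-\Pi\|\leq\tfrac12\} \tag{2}$$

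where $\|\cdot\|$ is the operator norm. A *filter* is a maximal linearly independent sublist, kept in its original order. We mark its quantities with $\#$, so that its learning time is $t^\#$. The *greedy* filter keeps each pattern which is independent of its predecessors.

*Theorem 1.* There is an absolute constant $c>0$ such that the following statements hold for lists of length $p$ and rank $q$, whenever $p>q\geq16$.

($a$) Every filter of every list satisfies $t\leq12pq\,t^\#$. If $p\leq2^{q/2}$, there is a list whose greedy filter satisfies $t\geq cpq\,t^\#$. If $p<2q$, there is a list all of whose filters satisfy this inequality.

($b$) If $p=q+1$, every list has a filter with $t^\#\leq171p\,t$, and there is a list all of whose filters satisfy $t^\#\geq cp\,t$.

($c$) If $p\geq q+2$, every list has a filter with $t^\#\leq60pq^2\,t$, and there is a list all of whose filters satisfy $t^\#\geq cpq^2\,t$.

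All these examples have $N\leq4p^2$.

We first derive some estimates of $t$, then prove the three upper bounds, and then construct the examples. Vectors may be complex, and $(\cdot,\cdot)$ is antilinear in its first argument. The letter $c$ denotes positive absolute constants, and the constants in $O(\cdot)$ are absolute.

Let $A$ be the matrix whose rows are the unit vectors $a_\mu=\boldsymbol\xi^\mu/\sqrt N$, and let $\lambda$ be the minimum of $|Az|^2$ over unit vectors $z\in V$. Put $B=AA^{\mathrm T}$, let $L$ be the lower triangular part of $B$ including the diagonal, and put $K=L-L^{\mathrm T}$. Then

$$2L=I+B+K\qquad K_{\mu\nu}=\operatorname{sgn}(\mu-\nu)B_{\mu\nu}\qquad\|K\|\leq p. \tag{3}$$

Rule (1) projects each row of $\Pi-J$ onto the orthogonal complement of $a_\mu$. Let $T$ be the operator on $V$ which performs these $p$ projections in turn, so that $\|J(l)-\Pi\|=\|T^l\|$. If a cycle starts from $z\in V$, its $\mu$th step subtracts $\delta_\mu a_\mu$, where $\delta_\mu=(Az)_\mu-\sum_{\nu<\mu}B_{\mu\nu}\delta_\nu$. This gives the standard identities [11, 14]

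$$Az=L\delta\qquad z-Tz=A^{\mathrm T}\delta\qquad|z|^2-|Tz|^2=|\delta|^2. \tag{4}$$

In particular $\|T\|<1$. If $|z|^2\leq R|\delta|^2$ for all $z\in V$, then $R\geq1$ and $\|T\|^2\leq1-1/R$, so

$$t\leq\lceil R\ln4\rceil\leq3R. \tag{5}$$

In the other direction, for $|\zeta|=1$ we have

$$\|(\zeta-T)^{-1}\|\leq\sum_{l\geq0}\|T^l\|\leq2t. \tag{6}$$

Put $Z=(I-T)^{-1}$. For a unit vector $v\in V$, let $x=x(v)$ be the vector $\delta$ which (4) associates with $z=Zv$. It is the sum of all the steps taken in an infinite run started from $v$. When $v$ is proportional to a row of $\Pi$, its entries are the limiting embedding strengths of [3], up to signs and normalisation. By (3) and (4),

$$A^{\mathrm T}x=v\qquad\text{and}\qquad2(w,Lx)=(w,x)+(w,Kx)=0\quad\text{whenever }A^{\mathrm T}w=0. \tag{7}$$

For an independent list the first equation determines $x$. We also have

$$(v,Zv)=(x,Lx)=\tfrac12\big[1+|x|^2+(x,Kx)\big]. \tag{8}$$

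The last term is imaginary, and we write $\theta(x)=|(x,Kx)|$. From (6) with $\zeta=1$ we obtain

$$|x|^2\leq4t\qquad\theta(x)\leq4t\qquad1/\lambda\leq4t. \tag{9}$$

For the third inequality, choose $v$ with $|Av|^2=\lambda$ and use $1=(Av,x)\leq\sqrt\lambda\,|x|$.

Estimate (5) sees only one cycle, and is not always accurate enough. We supplement it with the following result of Crouzeix and Palencia [4].

*Theorem 2.* Let $Z$ be a matrix, and let $f$ be a rational function with no pole in the numerical range $W=\{(v,Zv):|v|=1\}$. Then $\|f(Z)\|\leq(1+\sqrt2)\max_W|f|$.

Delyon and Delyon [5] used such an inequality with the numerical range of a product of projections. We use the numerical range of $Z=(I-T)^{-1}$, which (8) describes exactly. We claim that

$$t\leq3\Lambda\qquad\text{where}\qquad\Lambda=\max_{|v|=1}\Big(p+|x|^2+\frac{\theta(x)^2}{|x|^2}\Big). \tag{10}$$

Let $\rho=(v,Zv)$, so that $\operatorname{Re}\rho\geq\frac12$. Since $1=|A^{\mathrm T}x|^2\leq p|x|^2$, equation (8) gives

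$$4|\rho|^2\leq2+2|x|^4+\theta(x)^2\leq2\Lambda|x|^2.$$

Hence $|1-1/\rho|^2=1-|x|^2/|\rho|^2\leq1-2/\Lambda$. As $T=I-Z^{-1}$, theorem 2 gives $\|T^l\|\leq(1+\sqrt2)\mathrm e^{-l/\Lambda}$, and (10) follows.

We can now prove the upper bounds. For ($a$), let $S$ be the set of positions kept by a filter. For a cycle through the full list,

$$\lambda^\#|z|^2\leq\sum_{\mu\in S}|(L\delta)_\mu|^2\leq pq|\delta|^2.$$

Applying (5) to the list and (9) to the filter, we find

$$t\leq3pq/\lambda^\#\leq12pq\,t^\#. \tag{11}$$

For ($b$), the null space of $A^{\mathrm T}$ is spanned by a real unit vector $w$. Delete a position $\mu$ with $|w_\mu|\geq p^{-1/2}$. The remaining patterns form a filter. Its vector $x^\#(v)$, extended by zero at $\mu$, is $\bar x=x+\beta w$ with $\beta=-x_\mu/w_\mu$. By (9),

$$|\bar x|^2\leq(1+\sqrt p)^2|x|^2\leq16pt.$$

The matrix $K^\#$ is a principal submatrix of $K$, so $\theta^\#(x^\#)=\theta(\bar x)$. Now $(w,Kw)=0$ because $w$ is real, and $|(w,Kx)|\leq|x|$ by (7). Using $|\beta|\leq|x|+|\bar x|$ and (9), we get

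$$\theta(\bar x)\leq\theta(x)+2|\beta||x|\leq12t+4\sqrt t\,|\bar x|.$$

Multiply this by $\theta(\bar x)$, and use $\theta(\bar x)\leq p|\bar x|^2$ in the first term:

$$\theta(\bar x)^2\leq12pt|\bar x|^2+8t|\bar x|^2+\tfrac12\theta(\bar x)^2. \tag{12}$$

Thus $\theta(\bar x)^2\leq40pt|\bar x|^2$. Estimate (10), applied to the filter, gives $t^\#\leq3(p+56pt)\leq171pt$.

For ($c$) we average over filters with weights proportional to their squared volumes, adapting a calculation used for least squares regression [6]. (The estimate $\max_S\lambda^\#\geq\lambda/p$ conjectured in [8] would also give this upper bound, but we do not need it.) Let the columns of the real $p\times q$ matrix $U$ be an orthonormal basis of the range of $A$. Let $\ell_\nu$ be the squared length of row $\nu$ of $U$, so that $\sum_\nu\ell_\nu=q$. For a set $S$ of $q$ positions, let $U_S$ consist of the corresponding rows. The filters are the sets with $\det U_S\neq0$, and $\sum_S(\det U_S)^2=1$ by the Cauchy–Binet formula.

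Write $Az=Uy$. A cycle through the filter has steps $\delta$ with $U_Sy=L^\#\delta$, so

$$\lambda|z|^2\leq|y|^2\leq\|U_S^{-1}L^\#\|_{\mathrm F}^2\,|\delta|^2 \tag{13}$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Let $U^{j\nu}$ be $U$ with column $j$ replaced by column $\nu$ of $L$. Cramer's rule gives

$$\sum_{\text{filters }S}(\det U_S)^2\,\|U_S^{-1}L^\#\|_{\mathrm F}^2\leq\sum_{j=1}^q\sum_{\nu=1}^p\sum_{S\ni\nu}(\det U^{j\nu}_S)^2. \tag{14}$$

Fix $j$ and $\nu$. The determinants are unchanged if we replace the new column by its component $u$ orthogonal to the other columns. The entries of $L$ have modulus at most one, so $|u|^2\leq p$ and $|u_\nu|\leq1+\sqrt{p\ell_\nu}$. For any matrix with orthonormal columns, the Cauchy–Binet formula shows that the squared maximal minors containing row $\nu$ add up to the squared length of that row. The innermost sum in (14) is therefore at most

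$$|u|^2\ell_\nu+u_\nu^2\leq3p\ell_\nu+2.$$

So (14) is at most $5pq^2$, and some filter has $\|U_S^{-1}L^\#\|_{\mathrm F}^2\leq5pq^2$. For this filter (13), (5) and (9) give $t^\#\leq15pq^2/\lambda\leq60pq^2t$. This completes the upper bounds, which hold for arbitrary real unit vectors $a_\mu$.

We turn to the examples. Choose powers of two $n$ and $N$ with

$$q/16<n\leq q/8\qquad p^2\leq N<2p^2. \tag{15}$$

It suffices to construct lists on $N$ neurons with rank $q_0\leq q$ and length $p_0\leq q_0+p-q$. Given such a list, replace each pattern $\boldsymbol\xi$ by $(\boldsymbol\xi,\boldsymbol\xi)$. Append $q-q_0$ patterns $(\boldsymbol h,-\boldsymbol h)$, where the $\boldsymbol h$ are distinct rows of a Hadamard matrix of order $N$. These are orthogonal to all the other patterns, belong to every filter, and are learned in one cycle. Then repeat the last pattern until the length is $p$. Neither operation changes the learning times of the list or its filters, and the result has fewer than $4p^2$ neurons.

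All the examples come from one family of $4n$ patterns. Divide the indices $1,\ldots,4n$ into four consecutive blocks of length $n$, and define two vectors which are constant on blocks:

$$f_1=(+1,0,-1,0)\qquad f_2=(0,+1,0,-1). \tag{16}$$

Call their supports class 1 and class 2. Take a Sylvester–Hadamard matrix of order $2n$ and remove its constant column. The resulting rows have squared length $2n-1$ and mutual inner products $-1$. Assign these rows bijectively to the indices of each class.

An index $j$ with row $s$ receives the word $(f_1)_j(s,s)$ if it is in class 1, and $(f_2)_j(s,-s)$ if it is in class 2. Append $4n+2$ entries $+1$, repeat the whole word $N/(8n)$ times, and divide by $\sqrt N$ to obtain a unit vector $b_j$. We call the neurons carrying the appended entries *bias neurons*, and the others *code neurons*. More than half of the neurons are bias neurons, and we number them first. The Gram matrix of the $b_j$ is

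$$\alpha\mathbf1\mathbf1^{\mathrm T}+\tfrac12Q\qquad\alpha=\tfrac12+\tfrac1{4n} \tag{17}$$

where $Q$ projects onto the orthogonal complement of $f_1$ and $f_2$. The two terms come from the bias and code neurons respectively. Thus the linear relations among the $b_j$ are spanned by $f_1$ and $f_2$, and the non-zero eigenvalues of (17) are at least $\frac12$. Counting by blocks gives

$$\sum_{j,k}\operatorname{sgn}(j-k)(f_2)_j(f_1)_k=2n^2. \tag{18}$$

The *twin* of $b_j$ is obtained by flipping bias neuron $j$. With $e_j$ denoting the corresponding coordinate vector, it is

$$b_j'=b_j-2e_j/\sqrt N. \tag{19}$$

For ($a$) with $p<2q$, take the list $b_1',b_2,\ldots,b_{4n}$. Now $A^{\mathrm T}f_1=-2e_1/\sqrt N$, so the only relation is $f_2$. For $v=-e_1$ we have $x=\frac12\sqrt N(f_1+\beta f_2)$ for some $\beta$.

Equations (17) and (18) give $(f_2,Kf_1)=2\alpha n^2$. The flipped bit contributes nothing here, because it occurs in the first pattern and the entries of $f_2$ sum to zero. Condition (7) then forces $\beta=-\alpha n$, and (9) gives

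$$t\geq|x|^2/4\geq n^3N/32. \tag{20}$$

Any filter omits one position $\mu$ of class 2. For an arbitrary unit vector $v\in V$, write its vector $x^\#$, extended by zero, as $\gamma f_1+x'$ with $x'\perp f_1$. The code neurons show that $|Qx^\#|^2\leq2$. Since $x^\#_\mu=0$, the coefficient of $f_2$ in $x^\#$ has modulus at most $\sqrt2$. Hence

$$|x'|^2=O(p). \tag{21}$$

The entries of $v$ at neuron 1 and at a bias neuron which is never flipped differ by $2x_1^\#/\sqrt N$. It follows that $\gamma=O(\sqrt N)$ and $|x^\#|^2=O(nN)$. Since $(f_1,K^\#f_1)=0$, we also have $\theta^\#(x^\#)\leq2q|x^\#||x'|$. Estimate (10) now gives

$$t^\#=O(nN+q^2p)=O(nN). \tag{22}$$

Together with (20), this shows that $t/t^\#\geq cn^2$ for every filter, which is of order $pq$.

For $2q\leq p\leq2^{q/2}$ we replace class 2 by a binary counter. It plays the part of the fan of closely spaced lines in the example of [11]. Choose $m=2^d$ with $p/8<m\leq p/4$. Choose disjoint sets $D_0,\ldots,D_{d-1}$ of bias neurons, avoiding neuron 1, each of size $h=\lfloor N/(8d)\rfloor$. For $0\leq k<m$ with binary digits $k_i$, obtain $\phi_k$ from $b_{n+1}$ by flipping the sets $D_i$ for which $k_i=1$. Then

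$$\phi_k=\phi_0+\sum_ik_i(\phi_{2^i}-\phi_0). \tag{23}$$

The list is

$$b_1',b_2,\ldots,b_n,\quad\phi_0,\ldots,\phi_{m-1},\quad b_{2n+1},\ldots,b_{3n},\quad\phi_{m-1},\ldots,\phi_0. \tag{24}$$

We continue to write $f_1$ for the vector equal to $+1$ on its first run, $-1$ on its third run, and zero elsewhere.

Consider a combination $v$, with $|v|\leq1$, of the patterns in the first and third runs, $\phi_0$, and the $\phi_{2^i}$. The code neurons show that the class 1 coefficients are within distance $\sqrt2$ of a multiple of $f_1$, and that the sum of the other coefficients is $O(1)$.

At least $N/4$ bias neurons are never flipped, and on them $v$ has a common value $v_*=O(N^{-1/2})$. On $D_i$ it has the value $v_*-2\eta_i/\sqrt N$, where $\eta_i$ is the coefficient of $\phi_{2^i}$. Hence $\sum_i|\eta_i|^2=O(N/h+d)=O(d)$, and the coefficient of $\phi_0$ is $O(d)$. Since $d^2=O(p)$, we have recovered (21). Neuron 1 again bounds the coefficient of $f_1$ by $O(\sqrt N)$.

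Because all the coefficients are bounded, these patterns are independent. By (23) they form the greedy filter, and (22) holds for it. The rank is $q_0=2n+d+1\leq q$, and $p_0-q_0\leq2m\leq p-q$.

To bound $t$ from below, let $w$ be $+1$ on the second run of (24), $-1$ on the fourth, and zero elsewhere. Then $A^{\mathrm T}w=0$, and

$$(-L^{\mathrm T}w)_\mu=\Big(a_\mu,\sum_{\nu<\mu}w_\nu a_\nu\Big). \tag{25}$$

On the first run this is zero. On the third run it has a constant value $M\geq m/4$, since there $(b_j,\phi_k)=\alpha-(2h/N)\sum_ik_i\geq\frac14$. At the two occurrences of $\phi_k$ it equals $\psi(k)$ and $\psi(k)+1$, where

$$\psi(k)=\sum_{k'<k}(\phi_k,\phi_{k'})=k-\frac{2h}N\sum_i2^i\big(\lfloor k/2^{i+1}\rfloor+k_i\big). \tag{26}$$

The $i$th summand on the right counts the $k'<k$ which differ from $k$ in digit $i$. The point is that $\psi(k)$ is linear in the digits of $k$.

By (23) and the independence of the filter, there is therefore a real vector $y$ such that $Ay$ is zero on the first run, $M$ on the third, and $\psi(k)$ at both occurrences of every $\phi_k$. Thus $-L^{\mathrm T}w=Ay+\chi$, where $\chi$ is the indicator of the fourth run. Take $v=-e_1=\frac12\sqrt NA^{\mathrm T}f_1$. By (7),

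$$(\chi,x)=-(y,v)=\tfrac12\sqrt N\,nM.$$

Since $|\chi|^2=m$, we get $4t\geq|x|^2\geq n^2mN/64$. Comparison with (22) gives $t/t^\#\geq cnm$, which completes ($a$).

For ($c$), present each pattern alternately with its twin. The list consists, for $j=1,\ldots,4n$ in turn, of $r$ consecutive copies of the pair $b_j,b_j'$, where

$$r=1+\lfloor(p-q-2)/(8n)\rfloor\geq p/(3q). \tag{27}$$

Let $P$ project onto the span of the $b_j$. A vector in this span is constant on more than $N/2$ bias neurons. Hence $|Pe_j|\leq\sqrt{2/N}$, and the cosine of the smallest angle between this span and that of $e_1,\ldots,e_{4n}$ is at most $\sqrt{8n/N}\leq\frac12$. So $V$ is the direct sum of the two spans, with $q_0=8n-2$ and $p_0=8nr\leq q_0+p-q$. The angle bound and (17) give, for all $u\in V$,

$$|u|^2\leq2|Pu|^2+2\sum_{j=1}^{4n}|u_j|^2\qquad|Pu|^2\leq2\sum_{j=1}^{4n}|(b_j,u)|^2. \tag{28}$$

Suppose that positions $\mu$ and $\mu+1$, in the list or in a filter, carry $b_j$ and $b_j'$ in either order. The corresponding rows of $B$ differ by $\pm2/N$ in each entry. Subtracting these two rows of $Az=L\delta$ gives

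$$2|z_j|/\sqrt N\leq|\delta_{\mu+1}|+\frac2N\sum_\nu|\delta_\nu|. \tag{29}$$

In the full list there are $2r-1$ such pairs of positions for each $j$. Squaring (29) and summing over all of them, we find

$$\frac{4(2r-1)}N\sum_{j=1}^{4n}|z_j|^2\leq\Big(2+\frac{8p^2}{N^2}\Big)|\delta|^2\leq3|\delta|^2.$$

Also $|(b_j,z)|\leq\sqrt p\,|\delta|$, so $|Pz|^2\leq8np|\delta|^2\leq(N/r)|\delta|^2$. Hence (28) gives $|z|^2\leq4(N/r)|\delta|^2$, and by (5)

$$t\leq12N/r. \tag{30}$$

Now fix any filter. The relations among the $8n$ distinct patterns are spanned by $f_1$ and $f_2$, which involve only the unflipped patterns. The filter therefore contains exactly one copy of each distinct pattern, except for one $b_{j_1}$ of class 1 and one $b_{j_2}$ of class 2. We will show that its error can rotate, close to the plane of $e_{j_1}$ and $e_{j_2}$, with very little damping.

For $k=1,2$, take the coefficient vector $f_k$ and move the coefficient of the missing pattern $b_{j_k}$ to its twin. After a possible change of overall sign, this gives a vector $g_k$ with

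$$A^{\#\mathrm T}g_k=2e_{j_k}/\sqrt N\qquad|g_k|^2=2n.$$

The two vectors have disjoint supports. Put $\kappa=(g_2,K^\#g_1)$. By (17)–(19), $|\kappa|$ differs from $2\alpha n^2=n^2+n/2$ by at most $8n/N$, so $n^2\leq|\kappa|\leq2n^2$.

Let $g=g_1+\mathrm ig_2$, and define $z\in V$ by $A^\#z=L^\#g$. By (4), the cycle through the filter started from $z$ has steps $g$, and

$$z-T^\#z=u\qquad\text{where}\qquad u=2(e_{j_1}+\mathrm ie_{j_2})/\sqrt N. \tag{31}$$

We have $2z_{j_k}/\sqrt N=(g_k,L^\#g)$. By (3), this equals $n+2/N-\mathrm i\kappa/2$ for $k=1$, and $\mathrm i$ times that number for $k=2$. Thus

$$z_{j_k}=(\rho+nN/4)\,u_{j_k}\qquad\text{where}\qquad\rho=\tfrac12-\mathrm i\kappa N/8. \tag{32}$$

In particular $|z|\geq|\rho||u|$.

For every other $j\leq4n$, both $b_j$ and $b_j'$ belong to the filter and are adjacent in it. For these $j$ we have $u_j=0$, while (29) gives $|z_j|\leq\sqrt N$. Every entry of $L^\#g$ has modulus at most $4n$, so $|(b_j,z)|\leq4n$ for these $j$ as well. For the two exceptional indices, (19) and (32) give $|(b_{j_k},z)|=O(n^2)$. Hence $|Pz|=O(n^2)$. We also have $|\rho||Pu|=O(n^2)$, because $|Pe_j|\leq\sqrt{2/N}$. Inserting these estimates in (28) gives

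$$|z-\rho u|^2=O(n^4+n^2N+nN)=O(n^2N). \tag{33}$$

Since $\operatorname{Re}\rho=\frac12$, the number $\zeta=1-1/\rho$ has modulus one. By (31), $(\zeta-T^\#)z=-(z-\rho u)/\rho$. Applying (6) to the filter, we conclude that

$$t^\#\geq\frac{|\rho||z|}{2|z-\rho u|}\geq\frac{|\rho|^2|u|}{2|z-\rho u|}\geq cn^3N. \tag{34}$$

By (30), every filter has $t^\#/t\geq cn^3r$. In view of (15) and (27), this proves ($c$).

For ($b$), use the same list with $r=1$, keeping only the pairs of class 1. It has length $4n$ and rank $4n-1$. The proof of (30) applies with $j$ restricted to class 1, and gives $t\leq12N$. Every filter omits one pattern $b_{j_1}$, and then $x^\#(e_{j_1})=\frac12\sqrt Ng_1$. By (9), $t^\#\geq nN/8$. This proves ($b$), and with it theorem 1.

Finally, the upper bounds in ($b$) and ($c$) do require a well chosen filter. Alon and Vũ [1] constructed invertible $q\times q$ matrices with entries $\pm1$ whose inverses have an entry of modulus $q^{q/2-o(q)}$. Take the rows of such a matrix as the first $q$ patterns, with $N=q$. They form the greedy filter, and (9) gives $t^\#\geq q^{q-o(q)}$.

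Since the determinant is a non-zero integer, some row has a cofactor of modulus at least $q^{q/2-o(q)}$. Append one more pattern, consisting of the signs of the cofactors along that row (with $+1$ for a zero cofactor). Exchanging it for that row gives a second filter, whose correlation matrix has trace $q$ and determinant at least $q^{-o(q)}$. The product of any $q-1$ of its eigenvalues is less than $\mathrm e$, so its smallest eigenvalue is at least $q^{-o(q)}$. By (11), $t\leq q^{o(q)}$. Thus discarding one dependent pattern greedily can cost a factor $q^{q-o(q)}$.

This exponent is sharp. By Cramer's rule and Hadamard's inequality, every pattern of a list is a combination of the patterns of any filter with coefficients of modulus at most $q^{q/2}$. Hence $\lambda\leq pq^{q+1}\lambda^\#$, and $t^\#\leq3q^2/\lambda^\#\leq12pq^{q+3}t$.

In the convergence proof of [3], a linear relation among the patterns is harmless because it has no effect on the limiting couplings. It does affect the learning time, through the antisymmetric matrix $K$ which records the order of presentation. An antisymmetric form vanishes on a single real relation, which is why (12) holds. On two relations it can be large, and it then produces the weakly damped rotation behind (34). This accounts for the jump from order $q$ to order $q^3$.

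These are worst case results, and the examples in theorem 1 use strongly biased patterns. They do not conflict with the experiments reported in [3]. We have not determined the largest cost for $p>2^{q/2}$, nor the largest saving for $p\geq q+2$ when a filter may also reorder the patterns; the lower bound in ($c$) uses the original order.
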